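\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\MM}{\mathfrak{M}_N}
\newcommand{\kl}{\mathrm{D}_{\mathrm{KL}}}
\newcommand{\tv}{\mathrm{D}_{\mathrm{TV}}}

\title{Minimax Ensemble Size in Transferable Adversarial Attack:\\ Smoothness, Dimension, and Diversity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A model ensemble attack fits a perturbation with $d$ coordinates to $N$ surrogate models, usually with $N\ll d$. We determine how many surrogates it needs, up to subpolynomial factors, for networks of arbitrary width whose layers have spectral norm at most one. For depth $L$, $\beta$-smooth activations and attack radius $\epsilon$, the minimax transferability error is $\epsilon\min\{1,\sqrt{D/N}\}$, where $D=\min\{d,1+(L\beta\epsilon)^2\}$. The ordinary ensemble attack attains this rate, so the number of surrogates is bounded independently of dimension and width. For ReLU networks the rate holds with $D=d$. Using locally decodable codes, we construct populations of one-hidden-layer networks that are all fooled by a single perturbation, although every attack with $d^{0.99}$ surrogates has vanishing success rate. Diversity removes this obstruction. If the biases of a ReLU population have conditional densities at most $1/\tau$, then at fixed depth and in high dimension the minimax error is $\epsilon(\epsilon^2/(\tau^2N))^{1/4}$. Finally, transfer can require exponentially fewer samples than generalization in the same model class.
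\end{abstract}

\section{Introduction}

A small perturbation that fools one neural network often fools others \citep{szegedy,papernot}. An attacker can therefore work on surrogate models and never query the target. One of the most reliable ways to do so is to attack several surrogates at once \citep{liu17,dong}, and the success rate keeps rising as the ensemble grows \citep{liu24}.

\citet{yao} treat this procedure as a learning problem in which the surrogates are the sample and the perturbation is the hypothesis. They bound its excess risk, the \emph{transferability error}, and recommend more surrogates, more diverse surrogates and less complex surrogates. Their bound is proportional to the product of the Frobenius norms of the layers. This product is $d^{L/2}$ for $L$ orthogonal $d\times d$ layers, so the bound gives no guarantee for such networks when $N\ll d$. There is also no lower bound to show which of the recommendations are necessary. We therefore ask: \textit{How many surrogate models are necessary and sufficient, and when is this number independent of the input dimension?}

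We use three definitions to answer the question. The \textit{minimax transferability error} is the best guarantee that any attack can offer. \textit{Bias diversity} measures how widely the activation thresholds are spread across the population of models. The \textit{noise dimension} measures how well the loss at a perturbation can be estimated from a noisy copy of that perturbation.

\begin{table}[ht]
\centering
\caption{Number of surrogates needed for transferability error $\eta\epsilon$, for networks whose layers have spectral norm at most one. Subpolynomial factors are omitted. Theorem~\ref{thm:main} gives the exact statements and ranges.}
\label{tab}
\smallskip
\begin{tabular}{lll}
\toprule
Population of models & Surrogates & Attained by\\
\midrule
$\beta$-smooth activations, depth $L$ & $\min\{d,\,1+(L\beta\epsilon)^2\}/\eta^2$ & ensemble attack\\
ReLU, any depth & $d/\eta^2$ & ensemble attack\\
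ReLU, $\tau$-diverse, fixed depth, large $d$ & $(\epsilon/\tau)^2/\eta^4$ & multilevel ensemble attack\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab} gives the answer. For smooth networks, the ensemble size is governed by \textbf{\textit{depth, curvature and attack radius}}, however large the input and the layers are. For ReLU networks, \textbf{\textit{bounded spectral norms do not remove the dimension}}, whichever attack is used. \textbf{\textit{Diversity does remove it}}, at a slower rate in the accuracy. All three statements hold for both $\ell_2$ and $\ell_\infty$ attacks.

\section{Related Work}

\subsection{Transferable Adversarial Attack}

Ensemble attacks were developed by \citet{liu17} and \citet{dong}. Later methods diversify the ensemble by randomizing features or parameters \citep{li20,li23}, and \citet{wu} average gradients over Gaussian input noise. On the theoretical side, \citet{yang} and \citet{zhang} relate transfer between two models to smoothness and gradient similarity. \citet{zheng} give a PAC bound in terms of flatness and model discrepancy. \citet{liu24} derive an excess loss of order $d/N$ as $N\to\infty$ in a fixed regular problem. We adopt the framework of \citet{yao} and study its minimax rates at finite $N$.

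\subsection{Theoretical Tools}

\citet{vardi} found a related contrast for \emph{generalization}. Spectral norms alone do not bound the sample complexity of ReLU networks. They do bound it for one hidden layer with suitable analytic activations, and for deep networks with power activations. See also \citet{bartlett} and \citet{magen}. In that problem the supremum is over networks, whereas ours is over inputs. Section~\ref{sec:analogy} shows that the two answers can differ exponentially.

\citet{feldman} showed that empirical risk minimization can need $\Omega(d)$ samples even for smooth Lipschitz losses. Our upper bound must therefore use the layered structure of the network. The closest precedent for our lower bounds is \citet{briet}. They show that locally decodable codes \citep{katz} correspond to distributions of low-influence functions on the Boolean cube whose empirical means converge slowly. We take from them the idea of using local decoders as the random functions. We realize such decoders as networks of unit spectral norm, and bound every attack by Assouad's method \citep{tsybakov}.

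Our upper bounds use the Gaussian shift idea from the proof of the dual Sudakov inequality \citep{ledoux}, chaining of information measures \citep{audibert,asadi}, and PAC-Bayesian estimation with truncation \citep{catoni}.

\section{Key Definitions: Minimax Error, Diversity, and Noise Dimension}

\subsection{Model Ensemble Adversarial Attack}

Fix a clean input and its label $y$. Biases will be unrestricted, so we translate the clean input to the origin and write $x\in\R^d$ for the perturbation. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm. The adversarial region is any compact set $\B$ with
\[
\{x:\|x\|_\infty\le\epsilon/\sqrt d\}\ \subseteq\ \B\ \subseteq\ \{x:\|x\|\le\epsilon\}.
\]
In particular, an $\ell_\infty$ attack of radius $\epsilon_\infty$ corresponds to $\epsilon=\epsilon_\infty\sqrt d$.

A model is a map $f(\theta;\cdot):\R^d\to\R^K$. The loss $\ell(\cdot,y)$ is real valued and $1$-Lipschitz for $\|\cdot\|_\infty$. Cross-entropy and the multiclass margin satisfy this after division by two. Put $F_\theta(x)=\ell(f(\theta;x),y)$. The surrogates $\theta_1,\dots,\theta_N$ and the target are drawn independently from a population $P$ with $\E|F_\theta(0)|<\infty$. Following \citet{yao}, define
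\begin{gather*}
L_P(x)=\E_{\theta\sim P}F_\theta(x),\qquad L_E(x)=\frac1N\sum_{i=1}^NF_{\theta_i}(x),\qquad TE(x)=\max_{\B}L_P-L_P(x),\\
\mathcal R_N=\E_s\sup_{x\in\B}\frac1N\sum_{i=1}^Ns_iF_{\theta_i}(x),
\end{gather*}
where $s$ is uniform on $\{\pm1\}^N$. The \emph{ensemble attack} returns a maximizer of $L_E$ over $\B$.

\subsection{Networks and Their Diversity}

A network of depth $L$ is a composition $f=\Phi_L\circ\dots\circ\Phi_1$ of layers
\begin{equation}\label{eq:layer}
\Phi_l(h)=V_lh+U_l\phi_l(W_lh+b_l)+b_l'.
\end{equation}
The map $\phi_l$ acts coordinatewise, and its activation may differ from unit to unit. This form includes dense, convolutional and residual layers. Let $\lambda_l>0$ be a Lipschitz constant of $\Phi_l$, and put $\Lambda_l=\lambda_1\cdots\lambda_l$ and $\Lambda_0=1$. The network is \emph{$\beta$-smooth} if every activation has a $\beta$-Lipschitz derivative. Its \emph{curvature} is then
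\[
H=\beta\sum_{l=1}^L\frac{\|U_l\|\,\|W_l\|^2\,\Lambda_{l-1}}{\lambda_l}.
\]
A network is \emph{normalized} if
\[
f(x)=W_{L+1}\phi_L\bigl(W_L\cdots\phi_1(W_1x+b_1)\cdots+b_L\bigr)+b_{L+1}
\]
with $1$-Lipschitz activations and all $\|W_l\|\le1$. Widths and biases are arbitrary. This is the case $V_l=0$, $U_l=I$ for $l<L$, and $U_L=W_{L+1}$. We take $\lambda_l=1$ for such a network, so that $H\le L\beta$ if it is $\beta$-smooth.

\begin{definition}[Bias Diversity]\label{def:div}
A population of normalized ReLU networks of depth $L$ is \emph{$\tau$-diverse} if, for every $l\le L$, each coordinate of $b_l$ has a conditional density at most $1/\tau$ given $(W_1,b_1,\dots,W_{l-1},b_{l-1},W_l)$.
\end{definition}

Adding independent noise, uniform on an interval of length $\tau$, to the hidden biases makes any such population $\tau$-diverse. The definition also allows dependence within a layer, and it allows later layers to adapt to earlier biases.

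\subsection{Minimax Transferability Error}

An \emph{attack} is any randomized rule that sees the full descriptions of the $N$ surrogates and returns a point $X\in\B$. Its running time is unrestricted.

\begin{definition}[Minimax Transferability Error]
Take $K=1$, $y=1$ and the margin loss $\ell(f,y)=-yf$. For a family $\mathcal P$ of populations,
\[
\MM(\mathcal P)=\inf_{\text{attacks}}\ \sup_{P\in\mathcal P}\ \E\,TE(X).
\]
\end{definition}

We study three families of populations of normalized networks of depth $L$. The family $\mathsf{Smooth}_{L,\beta}$ contains all populations of $\beta$-smooth networks, $\mathsf{ReLU}_L$ contains all populations of ReLU networks, and $\mathsf{Div}_{L,\tau}$ contains the $\tau$-diverse members of $\mathsf{ReLU}_L$.

\subsection{Noise Dimension}

\begin{definition}[Noise Dimension]
A $\Lambda$-Lipschitz function $F:\R^d\to\R$ has \emph{noise dimension at most $D$}, relative to $\Lambda$, if for every $\sigma>0$ there is a random function $\widetilde F_\sigma$ such that
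\[
\E\bigl(\widetilde F_\sigma(x+\sigma g)-F(x)\bigr)^2\le D\Lambda^2\sigma^2\qquad\text{for all }x\in\B,
\]
where $g\sim\mathcal N(0,I_d)$ is independent of $\widetilde F_\sigma$.
\end{definition}

The choice $\widetilde F_\sigma=F$ shows that the noise dimension is always at most $d$, and that it is at most one for a linear function.

\section{Theoretically Determine the Ensemble Size}

\subsection{Minimax Rates of Transferability Error}

For a sufficiently large universal constant $C$, let
\[
\chi(t)=\exp\Bigl(C\sqrt{\ln(t+16)\,\ln\ln(t+16)}\Bigr)=t^{o(1)},\qquad r_N(D)=\epsilon\min\bigl\{1,\sqrt{D/N}\bigr\}.
\]
The following is our main result. Its upper bounds are proved in Appendix~\ref{app:upper} and its lower bounds in Appendix~\ref{app:lower}.

\begin{theorem}[Minimax Rates]\label{thm:main}
Let $d,L,N$ be positive integers and let $\beta,\epsilon,\tau>0$.
\begin{enumerate}
\item[(a)] With $D=\min\{d,\,1+(L\beta\epsilon)^2\}$,
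\[
\frac{r_N(D)}{\chi(D)}\ \le\ \MM(\mathsf{Smooth}_{L,\beta})\ \le\ 40\,r_N(D)\ln\Bigl(e+\frac ND\Bigr).
\]
\item[(b)] The same two bounds hold for $\MM(\mathsf{ReLU}_L)$ with $D=d$.
\item[(c)] If $1\le(\epsilon/\tau)^2\le N\le d$, then
\[
\frac{\epsilon}{\chi(N)}\Bigl(\frac{\epsilon^2}{\tau^2N}\Bigr)^{1/4}\ \le\ \MM(\mathsf{Div}_{L,\tau})\ \le\ 80L\,\epsilon\Bigl(\frac{\epsilon^2}{\tau^2N}\Bigr)^{1/4}.
\]
\end{enumerate}
The upper bounds in (a) and (b) are attained by the ensemble attack.
\end{theorem}

In (a) and (b), error $\eta\epsilon$ is reached with $O(D\eta^{-2}\ln^2(2/\eta))$ surrogates for $0<\eta\le1$. For $\eta<1/\chi(D)$, no attack reaches it with fewer than $D\eta^{-2}/\chi(D)^2$. Hence no input transformation, reweighting scheme or optimizer can improve the exponents in the worst case.

\subsection{Upper Bound for Smooth Networks}

Evaluating a network at $x+\sigma g$ is in general a poor way to estimate its value at $x$. The noise shifts the mean of each unit by an amount of order $\beta\sigma^2$, and over a wide layer these shifts form a long vector. The shifts are almost independent of $x$, however, so they can be cancelled in advance.

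Let $\hat h_l$ be the output of layer $l$ at the clean input, with $\hat h_0=0$, and let $\Psi_l(v)=\Phi_l(\hat h_{l-1}+v)-\hat h_l$. Draw independent $\xi_1,\dots,\xi_L\sim\mathcal N(0,I_d)$. The \emph{recalibrated network} is defined by
\begin{equation}\label{eq:recal}
\tilde h_0(v)=v,\qquad \tilde h_l(v)=\Psi_l\bigl(\tilde h_{l-1}(v)\bigr)-\Psi_l\bigl(\tilde h_{l-1}(\sigma\xi_l)\bigr),\qquad \widetilde F_{\theta,\sigma}(v)=\ell\bigl(\hat h_L+\tilde h_L(v),y\bigr).
\end{equation}
It differs from the original network only in its biases. The next three results are proved in Appendices~\ref{app:recal} and~\ref{app:chain}.

\begin{lemma}[Noise Dimension of Smooth Networks]\label{lem:noise}
For a $\beta$-smooth network of curvature $H$, the loss $F_\theta$ has noise dimension at most $8\ln(2eK)+4H^2\epsilon^2$, relative to $\Lambda_L$.
\end{lemma}

\begin{lemma}[Ensemble Complexity]\label{lem:chain}
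If $F_{\theta_1},\dots,F_{\theta_N}$ are $\Lambda$-Lipschitz and have noise dimension at most $D$ relative to $\Lambda$, then
\[
\mathcal R_N\le5\Lambda\epsilon\sqrt{D/N}\,\ln(e+N/D).
\]
\end{lemma}

\begin{theorem}[Dimension-free Transferability]\label{thm:upper}
Suppose that $P$ is supported on smooth networks of the form \eqref{eq:layer}, of any depths and widths, with $\Lambda_L\le\Lambda$ and curvature at most $H$. Let $D=\min\{d,\,8\ln(2eK)+4H^2\epsilon^2\}$. The ensemble attack satisfies
\[
\E\,TE(X)\le10\Lambda\epsilon\sqrt{D/N}\,\ln(e+N/D).
\]
With probability at least $1-\delta$, $TE(X)$ exceeds this bound by at most $\Lambda\epsilon\sqrt{8\ln(1/\delta)/N}$.
\end{theorem}

\noindent\textit{Remark 1.} For residual layers with $V_l=I$, $\|W_l\|\le1$, $\|U_l\|\le1/L$ and $1$-Lipschitz activations, we have $\Lambda_L\le e$ and $H\le e\beta$. The bound is then free of the depth as well.

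\smallskip
\noindent\textit{Remark 2.} The dependent surrogates of \citet{yao} are covered by a change of measure. Suppose that their joint law $Q$ has Hellinger integral $H_\alpha=\int(dQ/dP^{\otimes N})^\alpha\,dP^{\otimes N}$ for some $\alpha>1$. H\"older's inequality gives $Q(E)\le H_\alpha^{1/\alpha}P^{\otimes N}(E)^{1-1/\alpha}$ for every event $E$. The high-probability bound therefore holds with $\ln(1/\delta)$ replaced by $\frac{\alpha}{\alpha-1}\ln(H_\alpha^{1/\alpha}/\delta)$.

\subsection{Lower Bound for ReLU Networks}

A ReLU unit responds nonlinearly to arbitrarily small changes of its input. A ReLU network can therefore decode a codeword written in the pixels at amplitude $\epsilon/\sqrt d$. If the code is locally decodable, it can do so with small spectral norms. We let the best perturbation be a codeword and let each model reveal only a few of its bits. Besides Theorem~\ref{thm:main}(b), this gives the following statement about success rates, which is proved in Appendix~\ref{app:asr}.

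\begin{theorem}[Failure of Every Attack]\label{thm:asr}
For every $\alpha\in(0,1)$ there is $C_\alpha$ such that the following holds for all sufficiently large $d$. For every $N\ge1$ and every attack, even one that may return any $X\in\R^d$, there are a population $P\in\mathsf{ReLU}_1$ of networks of width $O(d\ln d)$, a point $x^*\in\B$ and a margin $\gamma_0\ge\epsilon/(\ln d)^{C_\alpha}$ such that
\[
f(\theta;0)=\gamma_0\ \text{ and }\ f(\theta;x^*)=-\gamma_0\quad\text{almost surely},\qquad\text{but}\qquad \Pr\bigl(f(\theta;X)\le0\bigr)\le\frac{N}{d^{1-\alpha}}.
\]
The probability is over the surrogates, the attack and the independent target $\theta$.
\end{theorem}

Every model in this population is correct on the clean input, and one perturbation fools them all. The surrogates are independent and have exactly the law of the target. The attack fails only because the ensemble is too small.

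\subsection{Diversity Removes the Dimension}\label{sec:div}

In a diverse population, a given unit is rarely close to its kink. Recalibration then works on average over the models, although it may fail for some of them. We exploit this with an attack that combines several noise levels and limits the influence of each surrogate.

Let $D=32L^4\epsilon^2/\tau^2+4\ln(2eK)$. If $N<D$, return any point of $\B$. Otherwise set
\[
J=\bigl\lfloor\tfrac14\log_2(N/D)\bigr\rfloor,\qquad \sigma_k=4^{-k}\epsilon/\sqrt D,\qquad R_k=3\epsilon\,8^{-k}\sqrt{N/D}.
\]
Let $G_0=F_\theta(0)$ and $G_k=\widetilde F_{\theta,\sigma_k}(x+\sigma_kg_k)$, with independent Gaussian vectors at each level. Write $[z]_R=\max\{-R,\min\{z,R\}\}$. The \emph{multilevel ensemble attack} maximizes over $\B$ the function
\begin{equation}\label{eq:multi}
\widehat L(x)=\frac1N\sum_{i=1}^N\sum_{k=1}^J\E\bigl[\,[G_k-G_{k-1}]_{R_k}\bigm|\theta=\theta_i\bigr].
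\end{equation}
The following guarantee is proved in Appendix~\ref{app:div}.

\begin{theorem}[Transferability under Diversity]\label{thm:div}
For every $\tau$-diverse population of normalized ReLU networks of depth $L$ with $K$ outputs, and all $d$ and $N$, the multilevel ensemble attack satisfies
\[
\E\,TE(X)\le32\,\epsilon\Bigl(\frac{32L^4\epsilon^2/\tau^2+4\ln(2eK)}{N}\Bigr)^{1/4}.
\]
\end{theorem}

\paragraph{The trade-off between ensemble size and diversity.}
The minimax rate in Theorem~\ref{thm:main}(c) depends on $\tau^2N$. Doubling the diversity is thus worth as much as quadrupling the ensemble. Here diversity is a property of the population, which includes the target. It differs from independence of the surrogates, which by Theorem~\ref{thm:asr} does not suffice.

\subsection{The Gap between Generalization and Adversarial Transferability}\label{sec:analogy}

Transferability is often explained by analogy with generalization \citep{dong,yao}. For smooth networks, the two sample complexities can be exponentially far apart. The proof is in Appendix~\ref{app:analogy}.

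\begin{proposition}[Exponential Gap]\label{prop:gap}
Let $\beta\epsilon=L$ and $d\ge2^L$. Normalized $\beta$-smooth networks of depth $L$ realize every labeling of $2^L$ points of norm $\epsilon$ with margin $\epsilon/4$. Consequently, every learner with at most $2^{L-1}$ examples has expected classification error at least $1/4$ on some distribution that is realizable with this margin.
\end{proposition}

For the same networks and the same ball, Theorem~\ref{thm:main}(a) shows that $O(L^4)$ surrogates make the transferability error any fixed fraction of $\epsilon$.

\section{Conclusion}

We have determined the minimax transferability error, up to subpolynomial factors, for smooth, ReLU and diverse ReLU networks under spectral norm constraints. Either smoothness or diversity makes the required ensemble size independent of the input dimension. Without them it can be nearly linear in the dimension.

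The results concern worst-case populations and the statistical cost of an attack, and they do not address running time. Because of the factor $\chi$, the lower bounds apply to errors below a subpolynomially small fraction of $\epsilon$. The dependence on depth in the lower bound of Theorem~\ref{thm:main}(a) uses a smoothed leaky ReLU whose slope depends on $L$. We have not determined the dependence on depth in part (c), or whether the ordinary ensemble attack attains that rate.

\section*{Impact Statement}

This work is theoretical. It indicates that the failure of a small ensemble attack can be weak evidence of robustness, which matters for security evaluations. The upper bounds could also inform the design of attacks.

\appendix

\section{Proof of the Upper Bounds}\label{app:upper}

\subsection{Preliminary}

For a random vector $Z$, write $\|Z\|_{L^2}=(\E\|Z\|^2)^{1/2}$. We use symmetrization, the inequalities of Hoeffding and McDiarmid, and the following standard facts \citep{blm}.
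\begin{itemize}
\item \emph{Gaussian concentration.} If $\psi$ is $a$-Lipschitz and $g$ is standard Gaussian, then $\E e^{\psi(g)-\E\psi(g)}\le e^{a^2/2}$ and $\operatorname{Var}\psi(g)\le a^2$.
\item \emph{Pinsker's inequality.} $\tv(Q,Q')^2\le\frac12\kl(Q\|Q')$.
\item \emph{Donsker--Varadhan inequality.} $\E_QT\le\kl(Q\|Q')+\ln\E_{Q'}e^T$ for bounded $T$.
\end{itemize}

\subsection{Proof of Lemma~\ref{lem:noise}}\label{app:recal}

Fix a network, $x\in\B$ and $\sigma>0$. With the notation of \eqref{eq:recal}, put $u_0=x$ and
\[
u_l=\Psi_l(u_{l-1}),\qquad n_l=\tilde h_l(\sigma g),\qquad e_l=\tilde h_l(x+\sigma g)-u_l-n_l.
\]
These are the signal, the noise and their interaction. We have $e_0=0$. The vector $u_l$ is deterministic with $\|u_l\|\le\Lambda_l\epsilon$, and the map $\tilde h_l$ is $\Lambda_l$-Lipschitz. The first two steps do not use smoothness.

\paragraph{Step 1: the noise is small in each fixed direction.}
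Fix a vector $v$ and $l\ge1$, and condition on $\xi_1,\dots,\xi_{l-1}$. Then $\langle v,n_l\rangle=\psi(g)-\psi(\xi_l)$, where $\psi(z)=\langle v,\Psi_l(\tilde h_{l-1}(\sigma z))\rangle$ is $\sigma\Lambda_l\|v\|$-Lipschitz. Since $g$ and $\xi_l$ are independent and have the same law, Gaussian concentration gives
\begin{equation}\label{eq:weak}
\E e^{\langle v,n_l\rangle}\le e^{\sigma^2\Lambda_l^2\|v\|^2},\qquad \E\langle v,n_l\rangle^2\le2\sigma^2\Lambda_l^2\|v\|^2.
\end{equation}
Both bounds also hold for $n_0=\sigma g$. The first implies $\Pr(\|n_L\|_\infty^2>t)\le2Ke^{-t/(4\sigma^2\Lambda_L^2)}$. Integrating the minimum of this bound and one gives $\E\|n_L\|_\infty^2\le4\sigma^2\Lambda_L^2\ln(2eK)$.

\paragraph{Step 2: the interactions add up over the layers.}
The subtracted term in \eqref{eq:recal} cancels in $\tilde h_l(x+\sigma g)-n_l$. Hence
\[
e_l=\Psi_l(u_{l-1}+n_{l-1}+e_{l-1})-\Psi_l(u_{l-1})-\Psi_l(n_{l-1}).
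\]
Since $\Psi_l(0)=0$, we get $\|e_l\|\le\lambda_l\|e_{l-1}\|+\|\Delta_l\|$, where
\[
\Delta_l=\Psi_l(u_{l-1}+n_{l-1})-\Psi_l(u_{l-1})-\Psi_l(n_{l-1})+\Psi_l(0).
\]
The estimation error is at most $\|n_L\|_\infty+\|e_L\|$, because the loss is $1$-Lipschitz for $\|\cdot\|_\infty$. Therefore
\begin{equation}\label{eq:master}
\bigl|\widetilde F_{\theta,\sigma}(x+\sigma g)-F_\theta(x)\bigr|\le\|n_L\|_\infty+\sum_{l=1}^L\frac{\Lambda_L}{\Lambda_l}\|\Delta_l\|.
\end{equation}
The affine part of the layer cancels in $\Delta_l$. Thus $\Delta_l=U_l\delta$, where
\begin{equation}\label{eq:mixed}
\delta_j=\int_0^{p_j}\bigl(\phi_{l,j}'(B_j+z_j+t)-\phi_{l,j}'(B_j+t)\bigr)\,dt,
\end{equation}
with $B=W_l\hat h_{l-1}+b_l$, $p=W_lu_{l-1}$ and $z=W_ln_{l-1}$.

\paragraph{Step 3: smoothness.}
By \eqref{eq:mixed}, $|\delta_j|\le\beta|p_j||z_j|$. The vector $p$ is deterministic, and \eqref{eq:weak} gives $\E z_j^2\le2\sigma^2\Lambda_{l-1}^2\|W_l\|^2$ for every $j$. Summing over the units,
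\[
\E\|\Delta_l\|^2\le\beta^2\|U_l\|^2\|p\|^2\max_j\E z_j^2\le2\beta^2\|U_l\|^2\|W_l\|^4\Lambda_{l-1}^4\epsilon^2\sigma^2.
\]
By Minkowski's inequality, the left side of \eqref{eq:master} has $L^2$ norm at most
\[
\Lambda_L\sigma\bigl(2\sqrt{\ln(2eK)}+\sqrt2H\epsilon\bigr).
\]
Squaring and using $(a+b)^2\le2a^2+2b^2$ proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:chain} and Theorem~\ref{thm:upper}}\label{app:chain}

\begin{proof}[Proof of Lemma~\ref{lem:chain}]
Write $F_i=F_{\theta_i}$. Let $X=X(s)$ maximize $\sum_is_iF_i$ over $\B$, and put $V=(F_i(X)-F_i(0))_{i\le N}$. Then $N\mathcal R_N=\E\langle s,V\rangle$.

For $k\ge1$, let $\sigma_k=2^{-k}\epsilon/\sqrt D$ and $Y_k=X+\sigma_kg_k$. The Gaussian vectors $g_k$, the random estimators $\widetilde F_{i,\sigma_k}$ and $s$ are taken independent. Define $V_0=0$ and $V_k=(\widetilde F_{i,\sigma_k}(Y_k)-F_i(0))_{i\le N}$. Conditioning on $s$ and using the definition of noise dimension gives
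\begin{equation}\label{eq:Vk}
\|V-V_k\|_{L^2}\le\sqrt N\Lambda\epsilon\,2^{-k}.
\end{equation}
For $k=0$ this follows from the Lipschitz condition.

Let $m_0=0$ and $m_k=\E[s\mid Y_1,\dots,Y_k]$. Then
\begin{equation}\label{eq:mk}
\frac12\E\|m_k\|^2\le\sum_{i=1}^NI(s_i;Y_1,\dots,Y_k)\le I(s;Y_1,\dots,Y_k)\le\sum_{j=1}^k\frac{\epsilon^2}{2\sigma_j^2}\le\frac23\,4^kD,
\end{equation}
where $I$ denotes mutual information. The first inequality is Pinsker's, and the second uses the independence of the $s_i$. For the third, mutual information is at most the average divergence of the conditional law from any fixed law, and we choose the law of $(\sigma_jg_j)_{j\le k}$.

Conditioning also on the estimators does not change $m_k$. Hence $m_k-m_{k-1}$ is orthogonal in $L^2$ to $V_{k-1}$, and $s-m_J$ is orthogonal to $V_J$. For every $J\ge0$ we obtain
\[
\E\langle s,V\rangle=\sum_{k=1}^J\E\langle m_k-m_{k-1},V-V_{k-1}\rangle+\E\langle s-m_J,V-V_J\rangle.
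\]
We have $\|m_k-m_{k-1}\|_{L^2}\le\|m_k\|_{L^2}$ and $\|s-m_J\|_{L^2}\le\sqrt N$. By Cauchy--Schwarz, \eqref{eq:Vk} and \eqref{eq:mk},
\[
\mathcal R_N\le\Lambda\epsilon\Bigl(\frac{4J}{\sqrt3}\sqrt{\frac DN}+2^{-J}\Bigr).
\]
If $N\le D$, take $J=0$. Otherwise take $J=\lceil\frac12\log_2(N/D)\rceil$. Then $2^{-J}\le\sqrt{D/N}$ and
\[
1+4J/\sqrt3\le3.31+1.67\ln(N/D)\le5\ln(e+N/D).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $x^*$ maximize $L_P$. Since $L_E(X)\ge L_E(x^*)$,
\[
TE(X)\le S:=\sup_{x\in\B}(L_E-L_P)(x)-(L_E-L_P)(x^*).
\]
Symmetrization gives $\E S\le2\E\mathcal R_N$. Lemmas~\ref{lem:noise} and~\ref{lem:chain}, together with the general bound $d$ on the noise dimension, prove the first claim. Replacing one surrogate changes $S$ by at most $4\Lambda\epsilon/N$, so McDiarmid's inequality proves the second.
\end{proof}

For the upper bound in Theorem~\ref{thm:main}(a), the noise dimension is at most $14D$, and $10\sqrt{14}<40$. For (b), it is at most $d$. In both cases Lemma~\ref{lem:chain} and the bound $\E\,TE(X)\le2\E\mathcal R_N$ apply. When $N<D$ we use $TE\le2\epsilon$.

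\subsection{Proof of Theorem~\ref{thm:div}}\label{app:div}

We use the parameters of Section~\ref{sec:div}. Since $TE\le2\epsilon$, we may assume $N\ge D$.

\paragraph{Step 1: recalibration works on average over the models.}
Fix $x\in\B$ and $\sigma>0$. For ReLU, $\phi'$ is the indicator of $(0,\infty)$. Regard $\delta_j$ in \eqref{eq:mixed} as a function of $B_j$. Then
\[
|\delta_j|\le|p_j|,\qquad\int_\R|\delta_j|\,dB_j\le|p_j||z_j|.
\]
The vectors $p$, $z$ and $W_l\hat h_{l-1}$ are determined by $(W_1,b_1,\dots,W_{l-1},b_{l-1},W_l)$ and by the Gaussian vectors, which are independent of $\theta$. Given these, $B_j$ has density at most $1/\tau$. Thus $\E\delta_j^2\le\E[p_j^2|z_j|]/\tau$.

Given $\theta$, the vector $p$ is fixed with $\|p\|\le\epsilon$, and $\E[|z_j|\mid\theta]\le\sqrt2\sigma$ by \eqref{eq:weak}. Since $\|U_l\|\le1$, it follows that $\E\|\Delta_l\|^2\le\sqrt2\epsilon^2\sigma/\tau$. By \eqref{eq:master}, with the $L^2$ norm now also taken over $\theta$,
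\[
\bigl\|\widetilde F_{\theta,\sigma}(x+\sigma g)-F_\theta(x)\bigr\|_{L^2}\le2\sigma\sqrt{\ln(2eK)}+2^{1/4}L\epsilon\sqrt{\sigma/\tau}.
\]
At $\sigma=\sigma_k$ with $k\ge1$, each term is at most $\epsilon2^{-k-1}$. Also $|G_0-F_\theta(x)|\le\epsilon$. With $Z_k=G_k-G_{k-1}$, we conclude that for every $x\in\B$,
\begin{equation}\label{eq:levels}
\|G_k-F_\theta(x)\|_{L^2}\le\epsilon2^{-k}\quad(k\ge0),\qquad \E Z_k^2\le9\epsilon^24^{-k}\quad(k\ge1).
\end{equation}

\paragraph{Step 2: each level is estimated uniformly in $x$.}
Fix $k\ge1$. We can write $Z_k=Z_k(\theta,\omega)$, where $\omega$ lists the noisy inputs and recalibration vectors of levels $k-1$ and $k$. Level zero has none. The point $x$ enters only through the law $Q_x$ of $\omega$, and
\[
\kl(Q_x\|Q_0)\le\epsilon^2/\sigma_k^2=16^kD.
\]
Fix a sign and put $A=\pm[Z_k]_{R_k}/R_k\in[-1,1]$. Define
\[
T(\omega)=\sum_{i=1}^N\bigl(A(\theta_i,\omega)-\E_\theta A(\theta,\omega)-\E_\theta A(\theta,\omega)^2\bigr).
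\]
Since $e^t\le1+t+t^2$ on $[-1,1]$, the expectation of $e^{T(\omega)}$ over the surrogates is at most one for every $\omega$. The Donsker--Varadhan inequality and Jensen's inequality give
\[
\E\sup_{x\in\B}\E_{Q_x}T\le16^kD+\E\ln\E_{Q_0}e^T\le16^kD.
\]
Multiply by $R_k/N$, and use \eqref{eq:levels} and $|z-[z]_R|\le z^2/(4R)$. For either sign,
\[
\E\sup_{x\in\B}\pm\Bigl(\frac1N\sum_{i=1}^N\E_{Q_x}[Z_k(\theta_i,\omega)]_{R_k}-\E_{P\otimes Q_x}Z_k\Bigr)\le\frac{R_k16^kD}{N}+\frac54\cdot\frac{9\epsilon^24^{-k}}{R_k}\le7\epsilon\,2^k\sqrt{\frac DN}.
\]

\paragraph{Step 3: summing the levels.}
The sum $\sum_{k\le J}\E_{P\otimes Q_x}Z_k$ telescopes. By \eqref{eq:levels}, it is within $\epsilon2^{-J}$ of $L_P(x)-L_P(0)$. Since $2^J\le(N/D)^{1/4}<2^{J+1}$,
\[
\E\sup_{x\in\B}\pm\bigl(\widehat L(x)-L_P(x)+L_P(0)\bigr)\le14\epsilon\,2^J\sqrt{D/N}+\epsilon2^{-J}\le16\epsilon(D/N)^{1/4}.
\]
The function $\widehat L$ is continuous, so it has a maximizer on $\B$. The transferability error of this maximizer is at most the sum of the two suprema. This proves the theorem. \qed

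\medskip
If $K=1$ and $\epsilon\ge\tau$, then $D\le39L^4\epsilon^2/\tau^2$. Since $32\cdot39^{1/4}<80$, the upper bound in Theorem~\ref{thm:main}(c) follows.

\section{Proof of the Lower Bounds}\label{app:lower}

\subsection{Local Decoders as Normalized Networks}\label{app:decoder}

Let $q\ge4$ be a power of two, let $m\ge2$, and suppose that $n=q^m\le d$. We first recall a classical consequence of the Reed--Muller construction.

\begin{lemma}\label{lem:code}
There is a set $I\subseteq\F_q^m$ with $|I|\ge n/m^m$ such that every $c\in\{\pm1\}^I$ extends to a map $c:\F_q^m\to\{\pm1\}$ whose product over every affine line is one.
\end{lemma}

\begin{proof}
We have $\sum_{t\in\F_q}t^j=0$ for $0\le j\le q-2$. Hence every polynomial of total degree at most $q-2$ sums to zero on every line. These polynomials define a space of functions of dimension $\binom{q-2+m}{m}\ge(q/m)^m$. The line--point incidence matrix has entries in $\F_2$, so it has the same rank over $\F_2$ as over $\F_q$. Its kernel over $\F_2$ therefore has dimension at least $(q/m)^m$. Choose a set $I$ of that many coordinates, rounded up, onto which the kernel projects surjectively, and replace bits by signs.
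\end{proof}

\paragraph{The perturbations.}
Fix one extension of each $c$. Assign disjoint blocks of $\lfloor d/n\rfloor\ge d/(2n)$ input coordinates to the points of $\F_q^m$. Let $\Pi\in\R^{n\times d}$ have the normalized indicators of the blocks as its rows. Put
\[
\rho=\epsilon/\sqrt{2n},\qquad x_c=\rho\,\Pi^\top c.
\]
Then $\|\Pi\|=1$, $\Pi x_c=\rho c$ and $\|x_c\|_\infty\le\epsilon/\sqrt d$. In particular $x_c\in\B$.

\paragraph{The decoders.}
Let $\alpha_0=1$, $\alpha_j=2(-1)^j$ for $1\le j\le q-2$, and $\alpha_{q-1}=-1$. These numbers sum to zero. Define
\[
\mathsf T(s)=-1+\sum_{j=0}^{q-1}\alpha_j\,(s+q-1-2j)_+.
\]
This function equals $(-1)^{j+1}$ at the knot $s=2j-(q-1)$. It is linear between consecutive knots and constant outside them. Hence $|\mathsf T|\le1$ and $\mathsf T(0)=0$, and $\mathsf T$ maps the sum of any $q-1$ signs to their product.

Fix $a\in I$. There are $M=(n-1)/(q-1)\ge n/q$ lines $\nu$ through $a$, and the sets $\nu\setminus\{a\}$ are disjoint. For a nonempty set $S$ of these lines, define
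\[
s_\nu(x)=\frac1\rho\sum_{u\in\nu\setminus\{a\}}(\Pi x)_u,\qquad h_{a,S}(x)=\frac1{|S|}\sum_{\nu\in S}\mathsf T(s_\nu(x)).
\]
By Lemma~\ref{lem:code},
\begin{equation}\label{eq:decode}
|h_{a,S}|\le1\ \text{ on }\R^d,\qquad h_{a,S}(0)=0,\qquad h_{a,S}(x_c)=c(a).
\end{equation}

\paragraph{The networks.}
Use one hidden unit for each line $\nu$ through $a$ and each $0\le j<q$. Its preactivation and output weight are
\[
p_{\nu,j}(x)=\frac\rho q\bigl(s_\nu(x)+q-1-2j\bigr),\qquad w_{\nu,j}=\frac{\alpha_j\mathbf 1\{\nu\in S\}}{2\sqrt{q|S|}}.
\]
The first weight matrix is $\Pi$ followed by a matrix made of disjoint $q\times(q-1)$ blocks with entries $1/q$. Its spectral norm is at most one. Also $\|w\|\le1$ and $\|w\|_1\le\sqrt{q|S|}$. Direct substitution gives
\begin{equation}\label{eq:gamma}
\sum_{\nu,j}w_{\nu,j}\,(p_{\nu,j})_+=\gamma\,(h_{a,S}+1),\qquad \gamma=\frac{\rho\sqrt{|S|}}{2q^{3/2}}\ge\frac{\epsilon}{3q^2}\sqrt{\frac{|S|}M}.
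\end{equation}
If the output of each unit with $\nu\in S$ changes by at most $\zeta$, then the sum changes by at most
\begin{equation}\label{eq:tolerance}
\zeta\sqrt{q|S|}\le\gamma/8\qquad\text{whenever }\zeta\le\rho/(16q^2).
\end{equation}

\subsection{From Decoders to Transferability Error}

\begin{lemma}\label{lem:assouad}
Let $I$ be a finite nonempty set, let $\gamma'>0$, and let $x_c\in\B$ for $c\in\{\pm1\}^I$. Let $\varphi_{a,\omega}$ be networks indexed by $a\in I$ and a random seed $\omega$. Suppose that always
\[
|\varphi_{a,\omega}|\le\tfrac54\gamma'\ \text{ on }\B,\qquad c(a)\varphi_{a,\omega}(x_c)\ge\tfrac34\gamma'.
\]
Put $\eta=\frac14\min\{1,\sqrt{|I|/N}\}$. Let $P_c$ be the law of the network $-z\varphi_{a,\omega}$, where $a$ is uniform on $I$, the sign $z$ satisfies $\E[z\mid a]=\eta c(a)$, and $\omega$ is independent of $(a,z)$. Then for every attack there is $c$ such that, under $P_c$,
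\[
\E\,TE(X)\ge\frac{\gamma'}{12}\min\bigl\{1,\sqrt{|I|/N}\bigr\}.
\]
\end{lemma}

\begin{proof}
Let $\bar\varphi_a=\E_\omega\varphi_{a,\omega}$. Then
\[
L_{P_c}(x)=\frac{\eta}{|I|}\sum_{a\in I}c(a)\bar\varphi_a(x),\qquad\text{so}\qquad\max_\B L_{P_c}\ge\tfrac34\eta\gamma'.
\]
If $c$ and $c'$ differ in one coordinate, data processing gives
\[
\kl(P_c^{\otimes N}\|P_{c'}^{\otimes N})\le\frac{N\eta}{|I|}\ln\frac{1+\eta}{1-\eta}\le\frac{3N\eta^2}{|I|}\le\frac3{16}.
\]
By Pinsker's inequality, the two laws of $X$ are within $1/3$ in total variation. Draw $c$ uniformly and pair the vectors that differ only at $a$. This gives $\E[c(a)\bar\varphi_a(X)]\le\frac54\gamma'\cdot\frac13$. The average of $\E\,TE(X)$ over $c$ is therefore at least $(\frac34-\frac5{12})\eta\gamma'=\eta\gamma'/3$.
\end{proof}

The sign $-z$ is applied in the output layer, so it affects neither normalization nor diversity. By \eqref{eq:decode}, the hypotheses hold whenever $|\varphi_{a,\omega}-\gamma'h_{a,S}|\le\gamma'/4$ for some $S=S(a,\omega)$.

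\subsection{Proof of the Lower Bounds in Theorem~\ref{thm:main}}

\paragraph{Choice of parameters.}
Put $t=D$ in part (a), $t=d$ in part (b), and $t=N$ in part (c). In each case $t\le d$. First suppose that $t\ge t_0$, where $t_0$ is a large universal constant.

Let $q$ be the least power of two with $\ln q\ge\sqrt{\ln t\,\ln\ln t}$, and let $m$ be the largest integer with $q^{m+5}\le t$. For large $t_0$ we have $q\ge512$, $m\ge2$ and $q^7\le\sqrt t$. Moreover,
\[
m\ln m\le\frac{\ln t}{\ln q}\ln\ln t\le\ln q.
\]
Hence $t/q^6<n\le t/q^5$, and
\begin{equation}\label{eq:params}
|I|\ge t/q^7,\qquad M\ge t/q^7,\qquad \frac{\rho}{16q^2}\ge\frac{\epsilon\sqrt q}{16\sqrt{2t}}\ge\frac{\epsilon}{\sqrt t}.
\end{equation}
Choose the constant in $\chi$ so that $100q^6\le\chi(t)$.

\paragraph{Part (b).}
Let $S$ contain all $M$ lines. By \eqref{eq:gamma}, $\varphi_a=\gamma h_{a,S}$ is a normalized ReLU network with one hidden layer. Further hidden layers with identity weights and zero biases leave it unchanged. Lemma~\ref{lem:assouad} gives
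\[
\MM(\mathsf{ReLU}_L)\ge\frac{\epsilon}{36q^2}\min\Bigl\{1,\sqrt{\frac{t}{q^7N}}\Bigr\}\ge\frac{r_N(t)}{36q^{11/2}}\ge\frac{r_N(t)}{\chi(t)}.
\]

\paragraph{Part (a).}
We build one sharp kink from $L$ smooth ones. Let $\mu=1-1/L$, and define $\phi$ by
\[
\phi(0)=0,\qquad\phi'(v)=\max\{\mu,\min\{1,1+\beta v\}\}.
\]
This activation is $1$-Lipschitz and has a $\beta$-Lipschitz derivative. It differs from $\psi(v)=\max\{v,\mu v\}$ by at most $(1-\mu)^2/(2\beta)=1/(2\beta L^2)$. Both maps are $1$-Lipschitz, so their $L$-fold compositions satisfy
\[
|\phi^{\circ L}-\psi^{\circ L}|\le\frac1{2L\beta}\le\frac{\epsilon}{\sqrt t},\qquad\psi^{\circ L}(v)=\mu^Lv+(1-\mu^L)v_+.
\]
Here we used $(L\beta\epsilon)^2\ge t-1\ge t/2$.

Take the depth-$L$ network of part (b) and replace every ReLU by $\phi$. The linear contribution $\mu^L\sum_{\nu,j}w_{\nu,j}p_{\nu,j}(x)$ does not depend on $x$, because $\sum_j\alpha_j=0$. We remove all constants with the output bias. By \eqref{eq:gamma}, \eqref{eq:tolerance} and \eqref{eq:params}, the resulting network satisfies
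\[
|\varphi_a-\gamma'h_{a,S}|\le\gamma/8\le\gamma'/4,\qquad\text{where }\gamma'=(1-\mu^L)\gamma\ge\gamma/2.
\]
Lemma~\ref{lem:assouad} gives $\MM(\mathsf{Smooth}_{L,\beta})\ge r_N(t)/(72q^{11/2})\ge r_N(t)/\chi(t)$.

\paragraph{Part (c).}
Let $\kappa=\epsilon/(\tau\sqrt N)$, which lies in $[N^{-1/2},1]$ by assumption. By \eqref{eq:params}, $\kappa M\ge\sqrt t/q^7\ge1$.

Number the lines through $a$ by $\nu=1,\dots,M$. Let $\omega_1,\dots,\omega_L$ be independent and uniform on $[0,1)$. To the bias of every unit $(\nu,j)$, add the offset
\[
o_\nu=\tau\cdot\bigl((\omega_1+\nu/M)\bmod1\bigr).
\]
Each offset is uniform on $[0,\tau)$, and each interval $[\tau i/M,\tau(i+1)/M)$ with $0\le i<M$ contains exactly one offset. Let $S$ consist of the $\lfloor\kappa M\rfloor\ge\kappa M/2$ lines with the smallest offsets. These offsets are at most $\tau\kappa=\epsilon/\sqrt t$.

For $2\le l\le L$, use identity weights and give every unit the bias $\tau\omega_l$. These layers receive nonnegative inputs, so they only add constants. We remove those constants, and the constant $\gamma$ in \eqref{eq:gamma}, with the output bias. The populations $P_c$ built from these networks satisfy Definition~\ref{def:div}.

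ReLU is $1$-Lipschitz, so \eqref{eq:tolerance} and \eqref{eq:params} give $|\varphi_{a,\omega}-\gamma h_{a,S}|\le\gamma/8$. The number $\gamma$ is deterministic, and $\gamma\ge\epsilon\sqrt{\kappa/2}/(3q^2)$. Lemma~\ref{lem:assouad} gives
\[
\MM(\mathsf{Div}_{L,\tau})\ge\frac{\epsilon\sqrt\kappa}{36\sqrt2\,q^{11/2}}\ge\frac{\epsilon}{\chi(N)}\Bigl(\frac{\epsilon^2}{\tau^2N}\Bigr)^{1/4}.
\]

\paragraph{The case $t<t_0$.}
Apply Lemma~\ref{lem:assouad} with $|I|=1$, $\gamma'=\epsilon$, $\varphi(x)=\langle\mathbf1,x\rangle/\sqrt d$ and $x_{\pm}=\pm\epsilon\mathbf1/\sqrt d$. In part (a), $\varphi$ is computed with identity activations. In parts (b) and (c), it is computed on $\B$ by one ReLU per layer, with biases $\epsilon+\tau\omega_1,\tau\omega_2,\dots,\tau\omega_L$ that are subtracted at the output. The resulting lower bound is $\epsilon/(12\sqrt N)$. It implies all three claims once the constant in $\chi$ is large enough that $\chi\ge12\sqrt{t_0}$. \qed

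\begin{remark}
The construction for part (c) uses dependent biases within a layer, and output weights that depend on those biases. Assumptions stronger than Definition~\ref{def:div} may permit a faster rate.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:asr}}\label{app:asr}

Let $q$ be the least power of two with $q\ge(\ln d)^{2/\alpha}$, and let $m$ be the largest integer with $q^m\le d$. For large $d$ we have $2\le m\le\ln d$. Hence $m^m\le q^{m\alpha/2}\le d^{\alpha/2}$, and $|I|\ge d^{1-\alpha/2}/q$.

Let $r=\lceil8\ln d\rceil$, and choose $k=\lfloor|I|/r\rfloor$ disjoint subsets of $I$ of size $r$. Write $h_a$ for the decoder that uses all lines through $a$. Let $P_c$ choose one of the subsets $A$ uniformly and return
\[
f(x)=\gamma\Bigl(\frac12-\frac1r\sum_{a\in A}c(a)h_a(x)\Bigr).
\]
To realize $f$, stack the hidden layers of the $r$ decoders, and multiply both their preactivations and their signed output weights by $r^{-1/2}$. By homogeneity of ReLU this computes the average. Both spectral norms remain at most one, and the width is $rqM\le2rd$. The parameters depend only on $A$ and on the restriction $c|_A$.

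By \eqref{eq:decode}, $f(0)=\gamma/2$ and $f(x_c)=-\gamma/2$. We take $x^*=x_c$ and $\gamma_0=\gamma/2\ge\epsilon/(6q^2)$, which has the required size.

Now draw $c$ uniformly. The subset of the target coincides with that of some surrogate with probability at most $N/k$. Condition on all the subsets and suppose that there is no coincidence. Then $c|_A$ is uniform and independent of $X$. Since $|h_a(X)|\le1$ for every $X\in\R^d$, Hoeffding's inequality bounds the conditional probability of $f(X)\le0$ by $e^{-r/8}\le1/d$.

The success probability, averaged over $c$, is thus at most $N/k+1/d$. For large $d$ this is at most $N/d^{1-\alpha}$, and some $c$ does no better than the average. \qed

\section{Proof of Proposition~\ref{prop:gap}}\label{app:analogy}

We use a smoothed version of the pairwise maximum gate of \citet{anil}. Let $\phi(0)=0$ and $\phi'(v)=\max\{-1,\min\{1,\beta v\}\}$. Then $\phi(v)\ge\max\{0,|v|-1/(2\beta)\}$. Consider the gate
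\[
(a,b)\longmapsto\frac1{\sqrt2}\Bigl(\frac{a+b}{\sqrt2}+\phi\Bigl(\frac{a-b}{\sqrt2}\Bigr)\Bigr).
\]
It consists of an orthogonal map, the two activations identity and $\phi$, and a linear map of norm one. It sends $(0,0)$ to $0$. For $a\ge0$, it sends $(a,0)$ and $(0,a)$ to a number that is at least $\max\{0,a-1/(2\beta)\}$.

Given $A\subseteq\{1,\dots,2^L\}$, keep the first $2^L$ input coordinates and set those outside $A$ to zero. Apply a complete binary tree of gates and subtract $\epsilon/4$. After merging consecutive linear maps, this is a normalized $\beta$-smooth network of depth $L$. At $\epsilon$ times the $j$th basis vector, its value is at least $\epsilon-L/(2\beta)-\epsilon/4=\epsilon/4$ if $j\in A$, and is $-\epsilon/4$ otherwise.

Finally, take the uniform distribution on these $2^L$ points and choose $A$ uniformly. A sample of size at most $2^{L-1}$ misses at least half of the points, and their labels are independent fair signs. The expected error of any learner is therefore at least $1/4$ for some $A$. \qed

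\end{document}
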